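# Doubling the Knots Can Change the Network: Sharp Resolution Limits for Density-valued VAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-valued vector autoregressions are fitted to B-spline mixture weights, and their networks are reported with standard errors of order $(JT)^{-1/2}$, where $J$ is the basis dimension and $T$ the number of periods. We determine how much of this accuracy survives a change of basis. We study the one-lag model of Matsuda and Haddad with a fixed number of regions, a fixed positive logit shift, and population maximum likelihood weights for equally spaced splines of degree at least one. The densities are Hölder of order $s\in[0,1]$. They and their fits, which have positive weights, are bounded away from zero and infinity. The innovations are i.i.d., sub-Gaussian and well conditioned, with size $\sigma$ at most a small multiple of $J^{-s}$. Put $\theta=J^{-2s-1/2}/\sigma$. We construct a stationary process of densities that follows the model exactly both before and after the knot spacing is halved, with any two prescribed contractive networks within a small multiple of $\theta$ of each other. For small $\sigma$, every pair of contractive networks is possible. If the model holds on one of the two meshes, the weights are fitted on the other, and $J$ is large with $J=O(T)$, the minimax error is of order $\min\{1,\theta+\theta^{1/2}T^{-1/4}\}$, with or without a fixed number of latent factors. In this situation no estimator keeps the rate $(JT)^{-1/2}$ uniformly when $J/T\to0$.

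## 1 Introduction

Matsuda and Haddad (2026) study how weekly distributions of SARS-CoV-2 cycle threshold values in twenty Brazilian regions predict one another. They fit each distribution by a mixture of $J+1$ B-splines and pass the weights through a shifted logit. The resulting vectors follow a vector autoregression (VAR) with latent factors, whose scalar coefficients are read as a directed network. Their theorems state that these coefficients are estimated at the rate $(JT)^{-1/2}$ when $J=O(T)$, with a normal limit when $J/T\to0$.

Both statements take the model to be exact at the analyst's value of $J$. Yet $J$ is a tuning parameter, whereas an edge is meant to describe the densities. One would like a theorem that tolerates a wrong choice of $J$. At the least, one would like two analysts with correctly specified models to be estimating the same network. We determine how far these improvements are possible when one mesh is obtained from the other by halving its intervals.

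The obstacle is that a maximum likelihood fit is a projection in an inner product that depends on the fit itself. Consequently, even the finer fit does not determine the coarser one. For densities of Hölder order $s\le1$, with densities and fits bounded away from zero and infinity, we show that the smoothed cumulative masses of the two fits agree to order $J^{-1-2s}$. Near a suitable pair of splines, this is the only restriction, up to constants. Meanwhile, an innovation that moves the density by about $\sigma$ at $J$ weakly correlated locations moves cumulative mass by about $\sigma J^{-1/2}$. The ratio of these two quantities is
$$\theta=J^{-2s-1/2}/\sigma .$$

The paper makes three contributions, all under the conditions summarized in the abstract and stated in Section 3.4. First, we construct one process for which the model is exact on both meshes, with prescribed networks up to a small multiple of $\theta$ apart. Feedback is allowed, and neither analyst has any misspecification to detect. Second, for $J=O(T)$, we prove that an estimator working on the wrong mesh has worst-case error at least of order $\min\{1,\theta+\theta^{1/2}T^{-1/4}\}$. This holds whether that mesh is too coarse or too fine. Third, we give an estimator, tuned with $\theta$, that attains the bound with a fixed number of factors of arbitrary strength. On the correct mesh the same method attains $(JT)^{-1/2}$, so the loss comes entirely from the change of mesh.

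## 2 Related Work

### 2.1 Density-valued time series

The closest work is Matsuda and Haddad (2026), from which we take the model. They attribute the shifted logit to earlier work of Matsuda and Iwafuchi. Petersen and Müller (2016) develop transformation methods for densities, and Zhang, Kokoszka and Petersen (2022) obtain root-$T$ limits for scalar coefficients in a Wasserstein autoregression. Mas and Roche (2026) study minimax prediction in functional autoregression. None of these compares exact models for two fits of the same densities.

Cai and Yuan (2011) show that a common sampling grid puts a floor under the error for a functional mean. Their floor is the approximation error of the grid. Ours involves a product of two approximation errors. The corresponding upper estimate is an instance of the superapproximation principle of Nitsche and Schatz (1974), and it uses the stability of spline projections (Demko, 1977).

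### 2.2 Latent factor components

Bai (2009) develops least squares with interactive effects, and Moon and Weidner (2017) treat lagged outcomes. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) study estimation uniformly over factor strength. From Armstrong, Weidner and Zeleneev we borrow the device of removing a low-rank approximation and bounding the remaining factor contribution by rank times operator norm. Our lower bounds use no factors, so they are distinct from the known difficulties caused by weak factors.

### 2.3 Network dependence under aggregation

Temporal aggregation can alter Granger-causal relations (Tiao and Wei, 1976). For compositions, merging parts is nonlinear in log-ratio coordinates (Aitchison, 1986), and Chen, Shen and Wang (2026) discuss the failure of log-ratio transformations to preserve graphs. Our example uses the same dates on both meshes and is an exact first-order VAR on each. We know of no earlier example of this kind, or of a sharp rate for the effect of changing the spline mesh. The statistical part of our lower bound uses Le Cam's two-point method (Tsybakov, 2009).

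## 3 Method

### 3.1 B-spline mixtures on two meshes

Fix a degree $k\ge1$. For $i\in\{1,2\}$, *mesh $i$* divides $[0,1]$ into $in$ equal intervals. Continue the knots beyond $[0,1]$ at the same spacing. Let $B^{(i)}_1,\dots,B^{(i)}_{J_i+1}$, where $J_i+1=in+k$, be the B-splines that meet $(0,1)$, numbered from left to right. Their spans satisfy $\mathcal S_1\subset\mathcal S_2$. Write $J=J_1$. Integrals are over $[0,1]$, and we omit the mesh index when it is clear.

Put $\phi_j=B_j/\int B_j$. For a spline $\sum_j\gamma_jB_j=\sum_jw_j\phi_j$, we call the $\gamma_j$ its *coefficients* and the $w_j$ its *weights*. The *fit* of a positive density $p$ on mesh $i$ is the spline $g_i$ that maximizes $\int p\log g_i$ over nonnegative weights summing to one. This is the population version of the EM estimate. By strict concavity, a spline with positive weights summing to one is the fit if and only if
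$$\int (p-g_i)\,\varphi/g_i=0\qquad\text{for all }\varphi\in\mathcal S_i. \tag{1}$$

We compare fits through the smoothed indicators $\chi_l$ and the discrepancy $\Delta$ defined by
$$\chi_l=\sum_{j\le l}B^{(1)}_j,\qquad \Delta(g_1,g_2)=\max_{1\le l\le J+1}\Big|\int(g_1-g_2)\chi_l\Big| .$$

### 3.2 Generalized logit coordinates

Fix $\delta>0$. The logit coordinates of a weight vector are
$$Y_j=\log\frac{\delta+w_j}{\delta+w_{J_i+1}},\qquad j=1,\dots,J_i+1 .$$
We retain the last coordinate, which is zero. A *contrast* is a vector $\psi$ whose entries sum to zero. For a contrast, $\psi'Y=\sum_j\psi_j\log(\delta+w_j)$, so the choice of base component is immaterial.

### 3.3 Density-valued VAR models on a given mesh

#### 3.3.1 Model description

Let $p_{t,c}$ be the density of region $c\in\{1,\dots,C\}$ at time $t\in\mathbb Z$. Let $Y_{t,c}$ be the logit coordinates of its fit on mesh $i$. The model on that mesh is
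$$Y_{t,c}=\mu_c+\sum_{d=1}^CV_{cd}Y_{t-1,d}+\Lambda_cf_t+\varepsilon_{t,c},\qquad f_t\in\mathbb R^r. \tag{2}$$
We call $V$ the *network*. The intercept corresponds to the demeaning step of Matsuda and Haddad (2026).

#### 3.3.2 Estimation

Suppose (2) holds on mesh $i$ and we observe the fits on one of the meshes for $t=0,\dots,T$. The estimator depends on an integer $M$.

**Step 1: Transfer to mesh $i$.** Project each observed fit on $\mathcal S_i$ in $L^2[0,1]$. Denote the resulting weights by $\tilde w_{t,c,j}$.

**Step 2: Block contrasts.** Let $\ell=\lfloor n/(8M)\rfloor$ and $l_m=\lceil n/4\rceil+4(m-1)\ell$ for $m=1,\dots,M$. Define $x_{t,c}\in\mathbb R^M$ by
$$H_m=2\chi_{l_m+\ell}-\chi_{l_m}-\chi_{l_m+2\ell},\qquad \psi_{m,j}=\int H_m\phi^{(i)}_j,$$
$$x_{t,c,m}=\frac{J}{\sigma\|\psi_m\|}\sum_j\psi_{m,j}\log(\delta+\tilde w_{t,c,j}).$$

**Step 3: Trimmed moments.** Put $\bar r=2C(r+1)$, and let $[A]$ denote a best approximation of rank at most $\bar r$ to a matrix $A$. For a candidate network $W$, set
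$$A_{cd}(W)=\frac1T\sum_{t=1}^T\Big(x_{t,c}-\sum_bW_{cb}x_{t-1,b}\Big)x_{t-1,d}',\qquad \Theta_{cd}(W)=\frac1M\operatorname{tr}\big(A_{cd}(W)-[A_{cd}(W)]\big).$$

**Step 4: Minimization.** Let $\hat V$ minimize $\|\Theta(W)\|$ over a finite $(JT)^{-1}$-net of $\{\|W\|\le\kappa\}$. Here $\|\cdot\|$ is the operator norm, and $\kappa$ and $\sigma$ are specified below.

### 3.4 Minimax Theory

Fix $k,\delta,C,r$, together with $\kappa\in(0,1)$, $s\in[0,1]$ and $K\ge2$.

**Assumption A (Densities).** Almost surely, every $p=p_{t,c}$ satisfies $|p(x)-p(y)|\le K|x-y|^s$. Its two fits have positive weights, and $p,g_1,g_2$ take values in $[1/K,K]$.

**Assumption B (Dynamics on mesh $i$).** Equation (2) holds with $\|V\|\le\kappa$ and nonrandom $\mu_c,\Lambda_c,f_t$.

**Assumption C (Innovations on mesh $i$).** The vectors $(\varepsilon_{t,1},\dots,\varepsilon_{t,C})$ are i.i.d. with mean zero. For all contrasts $\psi_1,\dots,\psi_C$, the variable $Z=\sum_c\psi_c'\varepsilon_{t,c}$ satisfies
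$$\operatorname{Var}Z\ge\frac{\sigma^2}{J^2}\sum_c\|\psi_c\|^2,\qquad Ee^{Z}\le\exp\Big(K\frac{\sigma^2}{J^2}\sum_c\|\psi_c\|^2\Big).$$

*Remark.* A change of $\sigma/J$ in a logit coordinate moves the fit by about $\sigma$. By Proposition 6.2, adjacent interior weights differ by $O(J^{-1-s})$, so the assumptions force $\sigma=O(J^{-s})$. Assumption C expresses the idea behind the $(JT)^{-1/2}$ rate, that all coordinates carry comparable variation. It is not identical to the conditions of Matsuda and Haddad (2026), and we use none of their theorems.

Let $\mathcal P_i$ be the class of processes satisfying Assumption A and, on mesh $i$, Assumptions B and C. Define
$$\theta=\frac{J^{-2s-1/2}}{\sigma},\qquad \rho=\min\big\{1,\ \theta+\theta^{1/2}T^{-1/4}\big\}.$$

**Theorem 3.1 (Two exact networks).** *There are positive constants $c_0,K_0$, depending only on $k,\delta,C,\kappa$, with the following property. Let $K\ge K_0$, $n\ge1$ and $0<\sigma\le c_0J^{-s}$. Let $V_1,V_2$ have norm at most $\kappa$ and satisfy*
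$$\|V_1-V_2\|\le c_0\theta .$$
*Then $\mathcal P_1\cap\mathcal P_2$ contains a strictly stationary process, without factors, whose network is $V_1$ on mesh 1 and $V_2$ on mesh 2. The law of its mesh-$i$ weights depends on $(V_1,V_2)$ only through $V_i$.*

**Theorem 3.2 (Minimax rate).** *Fix $K\ge K_0$ and $\alpha\in(0,1/3)$. There are positive constants $c_1,K_1,J_0$, depending only on the fixed parameters, such that the following hold for $i\in\{1,2\}$, $J_0\le J\le KT$ and $0<\sigma\le c_0J^{-s}$.*

*(a) Let $V,W$ have norm at most $\kappa$, with $\|V-W\|\le c_1\rho$. Then $\mathcal P_i$ contains two stationary processes without factors, with networks $V$ and $W$, whose mesh-$(3-i)$ weights at times $0,\dots,T$ have laws within $\alpha$ in total variation. Consequently, every estimator $\tilde V$ based on those weights satisfies*
$$\sup_{\mathcal P_i}P\big(\|\tilde V-V\|\ge c_1\rho/2\big)\ge(1-\alpha)/2 .$$

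*(b) Computed from the mesh-$(3-i)$ weights with a suitable $M$, the estimator of Section 3.3.2 satisfies*
$$\sup_{\mathcal P_i}P\big(\|\hat V-V\|>K_1\rho\big)\le\alpha .$$

*(c) Computed from the mesh-$i$ weights with a suitable $M$, it satisfies the same bound with $(JT)^{-1/2}$ in place of $\rho$.*

Letting $T\to\infty$ in (b) shows that two processes in $\mathcal P_i$ with the same law on the other mesh have networks within $O(\theta)$ of each other. In this sense the radius in Theorem 3.1 is sharp. The main step of the construction is Proposition 6.3, which produces a density with two prescribed fits. All proofs are in the Appendix.

## 4 Implications for edge selection

### 4.1 The rate and the normal limit

At the largest possible innovation size, $\sigma\asymp J^{-s}$, Theorem 3.2 gives the following errors on the wrong mesh.

| Sample length | Minimax error |
|---|---|
| $J\lesssim T\le J^{2s+1}$ | $J^{-(2s+1)/4}\,T^{-1/4}$ |
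| $T\ge J^{2s+1}$ | $J^{-(2s+1)/2}$ |

For merely bounded densities the error is $J^{-1/2}$ for every $T\gtrsim J$. For Lipschitz densities it is $J^{-3/4}T^{-1/4}$ until $T$ reaches $J^3$.

For every admissible $s$ and $\sigma$ we have $\theta\gtrsim J^{-3/2}$, and hence
$$\sqrt{JT}\,\rho\gtrsim(T/J)^{1/4}.$$
Thus $J/T\to0$, the condition used for the normal limit, rules out a $(JT)^{-1/2}$ rate that is uniform over these classes on the wrong mesh. Part (a) also applies to a single edge. A test of $V_{cd}=0$ with level $\alpha$ over $\mathcal P_i$, based on the other mesh, has power at most $2\alpha$ against some process with $V_{cd}=c_1\rho$.

### 4.2 Arbitrary pairs of networks

Take $k=3$, $\delta=1$, $C=20$ and $n=13$. Then $J_1=15$, as in the Brazilian application, and $J_2=28$. For small enough $\sigma$, Theorem 3.1 allows every pair of networks of norm at most $\kappa$. Choosing $V_2=V_1'$ reverses every edge, and choosing $V_2=0$ removes them all. This is an existence statement and does not show that the edges reported for Brazil are artifacts.

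Arbitrary pairs also occur at a fixed innovation size if the variance bound is relaxed on a small fraction of directions. This case is relevant because Assumption A(ii) of Matsuda and Haddad (2026) bounds variation only on average over coordinates.

**Corollary 4.1.** *Let $1\le M\le J$. Theorem 3.1 holds with radius $c_0\theta\sqrt M$ if the variance lower bound in Assumption C is required only when the $\psi_c$ lie in a suitable subspace of contrasts of codimension at most $M$. In particular, for $s=0$, $M=\lceil J/10\rceil$ and $\sigma=c_0/7$, every pair of networks of norm at most $\kappa$ occurs for every $n$.*

## 5 Conclusion

Correct specification does not make the network of a density-valued VAR a property of the densities alone. Under Assumptions A–C, the weights on one mesh determine the network on the other only up to order $\min\{1,\theta\}$ in the worst case. With $T\gtrsim J$ periods, the best uniform accuracy is $\min\{1,\theta+\theta^{1/2}T^{-1/4}\}$.

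The construction relies on maximum likelihood fitting with overlapping basis functions. Least-squares fits on nested meshes have $\Delta=0$, so it does not apply to them. We have not determined the rate for $s>1$, for densities that are themselves splines, or for weights estimated from finite samples.

## 6 Appendix

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters. In the proof of Theorem 3.1, Proposition 6.3 and Lemma 6.4, they depend only on $k,\delta,C,\kappa$. Write $N=J_2+1$ and
$$\|y\|_\Sigma=\max_l|y_1+\dots+y_l|,$$
so that $\|y\|_\infty\le2\|y\|_\Sigma$.

### 6.1 Proofs

**Proof of Theorem 3.1.** Lemma 6.4 supplies spline-valued maps $\Phi_1,\Phi_2$ on $\mathbb R^N$ whose logit coordinates are affine. It shows that $\Phi_1(u)$ and $\Phi_2(v)$ are the fits of one density $p(u,v)$ satisfying Assumption A whenever
$$\|u\|_\infty,\|v\|_\infty\le\epsilon_1J^{-1-s},\qquad\|u-v\|_\Sigma\le\epsilon_1J^{-1-2s}. \tag{3}$$
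We feed these maps two autoregressions driven by the same noise.

*Step 1 (Noise).* For later use, let $1\le M\le N$ be arbitrary. Divide $\{1,\dots,N\}$ into $M$ consecutive blocks of length at most $2N/M$. Independently on each block, of length $\ell$ say, put
$$\xi^{\rm lo}=\zeta\mathbf 1/\sqrt\ell,\qquad\xi^{\rm hi}=\eta-\bar\eta\mathbf 1,\qquad \xi=\xi^{\rm lo}+\xi^{\rm hi}.$$
Here $\zeta$ has density $\cos^2(\pi z/2)$ on $[-1,1]$. The independent vector $\eta$ is uniform on $\mathcal E=\{\eta\in\{\pm1\}^\ell:\|\eta\|_\Sigma\le4\sqrt\ell\}$, and $\bar\eta$ is its average. Since $\xi^{\rm hi}$ sums to zero on each block, the full vectors satisfy
$$\|\xi^{\rm lo}\|_\infty\le1,\qquad\|\xi^{\rm hi}\|_\infty\le2,\qquad\|\xi^{\rm hi}\|_\Sigma\le8\sqrt{2N/M}. \tag{4}$$

For independent signs, Kolmogorov's inequality gives $P(\mathcal E^c)\le1/16$, and $E(v'\eta)^4\le3\|v\|^4$. After conditioning on the symmetric set $\mathcal E$, the vector $\eta$ is centered. The Cauchy–Schwarz inequality gives
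$$E(v'\eta)^2\ge\big(1-\sqrt{3/16}\big)\|v\|^2\ge\|v\|^2/2,$$
and symmetry gives
$$Ee^{v'\eta}=1+E\{\cosh(v'\eta)-1\}\le1+\tfrac{16}{15}\big(e^{\|v\|^2/2}-1\big)\le e^{\|v\|^2}.$$
Also $\operatorname{Var}\zeta=1/3-2/\pi^2>1/8$ and $Ee^{x\zeta}\le e^{x^2/2}$. Splitting $v\in\mathbb R^N$ into its block averages and the remainder, we obtain
$$\operatorname{Var}(v'\xi)\ge\|v\|^2/8,\qquad Ee^{v'\xi}\le e^{\|v\|^2}. \tag{5}$$

*Step 2 (Autoregressions).* Take independent copies $\xi_{t,c}$ and, for a constant $\lambda$, define
$$U_{t,c}(V)=\frac{\lambda\sigma}{J}\sum_{h\ge0}\sum_d(V^h)_{cd}\,\xi_{t-h,d}.$$
Define $U^{\rm lo}$ and $U^{\rm hi}$ in the same way from the two parts of $\xi$. By Lemma 6.4(a), the logit coordinates of $\Phi_i(U_{t,c}(V))$ satisfy (2) with network $V$ and no factors. For contrasts, their innovations satisfy
$$\psi'\varepsilon_{t,c}=(\lambda\sigma/J)\,\psi'L_i\xi_{t,c}.$$
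By (5) and Lemma 6.4(b), we can choose $\lambda$, and then $K_0$, so that Assumption C holds on both meshes.

We have $\sum_h\|V^h-W^h\|\le\|V-W\|/(1-\kappa)^2$. Hence (4) gives
$$\|U^{\rm lo}_{t,c}(V)\|_\infty+\|U^{\rm hi}_{t,c}(W)\|_\infty\lesssim\frac\sigma J,\qquad\|U^{\rm hi}_{t,c}(V)-U^{\rm hi}_{t,c}(W)\|_\Sigma\lesssim\frac{\sigma\|V-W\|}{\sqrt{JM}} .$$
For small $c_0$, these quantities are within the bounds in (3) whenever
$$\sigma\le c_0J^{-s},\qquad\|V-W\|\le c_0\theta\sqrt M. \tag{6}$$

*Step 3 (Densities).* Take $M=1$ and set $p_{t,c}=p(U^{\rm hi}_{t,c}(V_1),U^{\rm hi}_{t,c}(V_2))$. This process is strictly stationary and satisfies Assumption A. With one block, $U^{\rm lo}$ is a multiple of $\mathbf 1$, which does not affect $\Phi_i$. The fit on mesh $i$ is therefore $\Phi_i(U_{t,c}(V_i))$, and Step 2 completes the proof. ∎

**Proof of Corollary 4.1.** Use the densities of Step 3 with $M$ blocks. Their fits satisfy (2) with $\xi^{\rm hi}$ in place of $\xi$, and the exponential bound persists. The variance is unchanged for contrasts $\psi$ such that $L_i'\psi$ sums to zero on every block. These are $M$ linear conditions. In the stated special case, $c_0\theta\sqrt M\ge7/\sqrt{10}>2\kappa$. ∎

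**Proof of Theorem 3.2.** Put $M_*=1/(\theta\sqrt T)$. Since $\theta\ge J^{-3/2}/c_0$ and $J\le KT$, we have $M_*\lesssim J$. Also
$$\theta\sqrt{M_*}=(M_*T)^{-1/2}=\theta^{1/2}T^{-1/4}. \tag{7}$$

*Part (a).* If $M_*\le1$, then $\rho\le2\theta$. Apply Theorem 3.1 twice, with network $V$ on mesh $3-i$, and with $V$ or $W$ on mesh $i$. The observed laws coincide.

If $M_*>1$, use the preceding construction with $M=\min\{N,\lceil M_*\rceil\}\asymp M_*$. By (7), condition (6) holds for small $c_1$. For $X\in\{V,W\}$, choose densities whose fits are
$$\Phi_i\big(U^{\rm lo}_{t,c}(X)+U^{\rm hi}_{t,c}(X)\big)\quad\text{and}\quad\Phi_{3-i}\big(U^{\rm lo}_{t,c}(X)+U^{\rm hi}_{t,c}(V)\big).$$
They exist by (3), and the process belongs to $\mathcal P_i$ with network $X$.

The observed weights depend on $X$ only through $U^{\rm lo}(X)$, which is independent of $U^{\rm hi}(V)$. In turn, $U^{\rm lo}(X)$ is a fixed function of $M$ independent, bounded, $C$-variate series $z_t=Xz_{t-1}+\zeta_t$. It suffices to compare the laws of these series.

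Condition on the $\zeta_t$ with $t<0$. The centers of $z_0$ under $V$ and $W$ differ by $\sum_{h\ge1}(V^h-W^h)\zeta_{-h}$. The conditional centers of each later $z_t$ differ by $(V-W)z_{t-1}$. Both differences are $O(\|V-W\|)$. The square root of the density of $\zeta_t$ has a square-integrable gradient, so a shift by $y$ has Hellinger affinity at least $1-O(\|y\|^2)$. Integrating successively over time and multiplying over blocks gives affinity at least $1-O(MT\|V-W\|^2)$.

The total variation distance is thus $O(\sqrt{MT}\|V-W\|)=O(c_1)$, both conditionally and unconditionally. Choose $c_1\le\kappa$ small enough that it is at most $\alpha$. The estimation bound follows by taking $\|V-W\|=c_1\rho$, since the open balls of radius $c_1\rho/2$ around $V$ and $W$ are disjoint.

*Parts (b) and (c).* Let $M\le c_2J$, with $c_2$ from Lemma 6.5. That lemma shows that the $\psi_m/\|\psi_m\|$ are orthonormal contrasts. Because $Y_{t,c}$ is bounded, we may iterate (2). Together with Lemma 6.5, this gives
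$$x_{t,c}=z_{t,c}+u_{t,c}+R_{t,c},\qquad u_{t,c}=\sum_dV_{cd}u_{t-1,d}+e_{t,c}.$$
The $z_{t,c}$ are nonrandom and lie in one subspace of dimension at most $C(r+1)$. The stationary process $u_t$ satisfies the hypotheses of Lemma 6.6. The remainder obeys $\|R_{t,c}\|_\infty\lesssim\tau$, where $\tau=\theta\sqrt M$ in (b) and $\tau=0$ in (c).

We show that, for $M$ above a constant $M_0$, the event of Lemma 6.6 implies
$$\|\hat V-V\|\lesssim\tau+(MT)^{-1/2}. \tag{8}$$
This is trivial for $\tau>1$, so suppose $\tau\le1$.

The terms of $A_{cd}(W)$ that involve $z$ have total rank at most $\bar r$. By the Cauchy–Schwarz inequality, the remaining terms that involve $R$ have nuclear norm $O(M\tau)$. What is left is
$$E_{cd}=\frac1T\sum_te_{t,c}u_{t-1,d}'+\sum_b(V-W)_{cb}\,\frac1T\sum_tu_{t-1,b}u_{t-1,d}' .$$
In the notation of Lemma 6.6,
$$\|E_{cd}\|\lesssim\sqrt{M/T}+\|V-W\|,\qquad M^{-1}\operatorname{tr}E_{cd}=\{Q+(V-W)\Gamma\}_{cd}.$$

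If $A=L+E$ with $\operatorname{rank}L\le\bar r$, then $\|A-[A]\|\le\|E\|$. Thus $L-[A]$ has rank at most $2\bar r$ and norm at most $2\|E\|$, so
$$|\operatorname{tr}(A-[A])-\operatorname{tr}E|\le4\bar r\|E\|.$$
Applying this to $A_{cd}(W)$ gives, uniformly over $\|W\|\le\kappa$,
$$\|\Theta(W)-(V-W)\Gamma\|\lesssim\tau+(MT)^{-1/2}+\|V-W\|/M. \tag{9}$$
At the net point nearest to $V$, (9) bounds $\|\Theta\|$ by $O(\tau+(MT)^{-1/2})$. The same bound therefore holds at $\hat V$. Now apply (9) at $\hat V$ and use $\Gamma\succeq I/2$. For $M\ge M_0$ the last term is absorbed, which proves (8).

For (c), take $M=\lfloor c_2J\rfloor$. For (b), take $\lceil M_*\rceil$ truncated to $[M_0,\lfloor c_2J\rfloor]$, so that $M\asymp\max\{1,M_*\}$. Then (7), (8) and $\|\hat V-V\|\le2$ give the result. ∎

### 6.2 Auxiliary results

We use the following standard facts (de Boor, 2001). On either mesh, $B_j\ge0$, $\sum_jB_j=1$ and $\int B_j\asymp1/J$. On the $m$th interval, the *active* splines $B_m,\dots,B_{m+k}$ form a basis of the polynomials of degree at most $k$, and all others vanish. By rescaling, the supremum of a spline on that interval is comparable to its largest active coefficient in absolute value. Likewise, $\|\sum_j\gamma_jB_j\|_2^2\asymp J^{-1}\sum_j\gamma_j^2$.

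**Lemma 6.1.** *(a) If $1/K\le\omega\le K$, the $L^2(\omega)$ projection on $\mathcal S_i$ has norm $O(1)$ on $L^\infty$. For $\omega=1$, the bound depends only on $k$.*

*(b) For each $l$, the numbers $\int\chi_l\phi^{(i)}_j$ lie in $[0,1]$ and equal $1\{j\le il\}$ for all but $O(1)$ indices $j$.*

*Proof.* For (a) we follow Demko (1977). The matrix $G=(J\int\omega B_jB_l)_{j,l}$ has bandwidth $k$ and spectrum in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. In the series $G^{-1}=\lambda_+^{-1}\sum_h(I-G/\lambda_+)^h$, the $h$th power has bandwidth $hk$ and norm at most $(1-\lambda_-/\lambda_+)^h$. Hence the absolute row sums of $G^{-1}$ are bounded, which proves (a).

For (b), note that $\chi_l\in[0,1]$. It equals one on the first $l-k$ intervals of mesh 1, and zero after the $l$th. ∎

**Proposition 6.2 (What two fits must share).** *Let $p$ satisfy Assumption A and put $a=J^{-s}$. Then $\|p-g_i\|_\infty\lesssim a$, adjacent coefficients of $g_i$ differ by $O(a)$, and $\Delta(g_1,g_2)\lesssim a^2/J$.*

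*Proof.* Write $g=g_i=\sum_j\gamma_jB_j$. By (1), $g$ is the $L^2(1/g)$ projection of $p$. If $x_j\in[0,1]$ lies in the support of $B_j$, then $\sum_jp(x_j)B_j$ is within $O(a)$ of $p$. Lemma 6.1(a) therefore gives $\|p-g\|_\infty\lesssim a$. On each knot interval, $g$ and its active coefficients are consequently within $O(a)$ of one constant.

Write $\chi_l=\sum_jz_jB_j$ on mesh $i$, with $|z_j|\lesssim1$, and put $\varphi=\sum_jz_j\gamma_jB_j$. Then
$$\varphi-\chi_lg=\sum_jz_j(\gamma_j-g)B_j=O(a).$$
This function vanishes on every interval where $\chi_l$ is constant, and hence outside a set of length $k/n$. By (1),
$$\int(p-g)\chi_l=-\int(p-g)(\varphi-\chi_lg)/g=O(a^2/J).$$
Subtracting the identities for the two meshes completes the proof. ∎

For the converse, let $\Pi$ be the $L^2$ projection on $\mathcal S_1$, and define
$$\beta=(I-\Pi)\sum_j(-1)^jB^{(2)}_j .$$
Then $\beta\perp\mathcal S_1$ and $\|\beta\|_\infty\lesssim1$. The $k$th derivative of the alternating sum equals $\pm(4n)^k$, with alternating signs on the intervals of mesh 2. Thus $\beta^{(k)}$ has a jump of size $2(4n)^k$ at the midpoint of every interval of mesh 1.

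**Proposition 6.3 (Prescribing two fits).** *There is $\epsilon>0$, depending only on $k$, with the following property. Let $0<a\le\epsilon$. Suppose $g_1\in\mathcal S_1$ and $g_2\in\mathcal S_2$ integrate to one and satisfy*
$$\|g_1-1\|_\infty\le a,\qquad\|g_2-1-a\beta\|_\infty\le\epsilon a,\qquad\Delta(g_1,g_2)\le a^2/J.$$
*Then $g_1,g_2$ have positive weights and are the fits of one density $p$. This density depends measurably on $(g_1,g_2)$, satisfies $\|p-1\|_\infty\lesssim a$, and has Lipschitz constant $O(an)$.*

*Proof. Step 1 (The equations to be solved).* The coefficients of both splines are $1+O(a)$, so they are positive for small $\epsilon$. Write $g_1=\sum_j\gamma_jB_j$ on mesh 1, and set
$$\tilde\chi_l=\sum_{j\le l}\gamma_jB_j/g_1,\qquad\tau_l=\int(g_1-g_2)\tilde\chi_l,\qquad 1\le l\le J+1.$$
The functions $g_1\tilde\chi_l$ span $\mathcal S_1$. Hence (1) on mesh 1 is equivalent to
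$$\int(p-g_2)\tilde\chi_l=\tau_l\qquad\text{for all }l. \tag{10}$$
The difference $\tilde\chi_l-\chi_l$ is $O(a)$ and is supported on at most $k$ intervals. Since $\|g_1-g_2\|_\infty\lesssim a$, we obtain $|\tau_l|\lesssim a^2/J$. Also $\tau_{J+1}=0$.

*Step 2 (Local corrections).* Put $b=(g_2-g_1)/a$, so that $\|b\|_\infty\lesssim1$. The $k$th derivative of $(g_2-1)/a-\beta$ is $O(\epsilon n^k)$, and $g_1^{(k)}$ has no jump at a midpoint. For small $\epsilon$, $b^{(k)}$ therefore jumps by at least $(4n)^k$ at each midpoint. Every interval of mesh 1 then has a half on which $|b^{(k)}|\ge(2n)^k$.

For $l\le J$, let $I_l$ be the leftmost such half of interval number $\min\{l,n\}$. Both $B_l$ and $B_{l+1}$ are active there. Define a linear functional $F_l$ on polynomials of degree at most $k$ on $I_l$ by
$$F_l(\gamma_lB_l)=1,\qquad F_l(\gamma_{l+1}B_{l+1})=-1,$$
with value zero on the other active splines. Then $F_l(g_1\tilde\chi_m)=1\{m=l\}$, and in particular $F_l(g_1)=0$.

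We claim that there is a function $\omega_l$ supported on $I_l$, with supremum $O(n)$ and Lipschitz constant $O(n^2)$, such that
$$\int\omega_l\varphi=0,\qquad\int\omega_l\,\varphi\,b/g_1=F_l(\varphi) \tag{11}$$
for all polynomials $\varphi$ of degree at most $k$.

To prove this, rescale $I_l$ to $[0,1]$. Then $b$ lies in a fixed compact set of polynomials with $|b^{(k)}|\ge1$. Consider the $2k+1$ functions
$$1,\ x,\ \dots,\ x^k,\quad xb/g_1,\ \dots,\ x^kb/g_1 .$$
If $g_1$ is replaced by $1$, these are polynomials of degrees $0,\dots,2k$. Their Gram matrix for the weight $x(1-x)$ is then invertible, uniformly in $b$ by compactness. It remains uniformly invertible when $\|g_1-1\|_\infty\le\epsilon$ and $\epsilon$ is small.

The numbers $F_l(x^j)$ are bounded. Hence some combination of these functions with bounded coefficients, multiplied by $x(1-x)$, has integral zero against the first $k+1$ of them and integral $F_l(x^j)$ against $x^jb/g_1$. The second identity in (11) also holds for $\varphi=g_1$, since both sides vanish. As $g_1,x,\dots,x^k$ form a basis, (11) follows. Undoing the rescaling proves the claim.

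*Step 3 (The density).* Define
$$p=g_2\Big(1+a^{-1}\sum_{l\le J}\tau_l\omega_l\Big).$$
At most $k$ of the supports overlap. The bounds on $\tau_l$ and $\omega_l$ therefore give the stated size and Lipschitz bounds, and $p>0$ for small $\epsilon$.

Each $I_l$ is an interval of mesh 2. The first identity in (11) thus gives (1) on mesh 2, and the choice $\varphi=g_2$ gives $\int p=1$. Finally, $g_2=g_1+ab$, and $g_1\tilde\chi_m$ is a polynomial on each $I_l$. By (11),
$$\int(p-g_2)\tilde\chi_m=\sum_l\tau_lF_l(g_1\tilde\chi_m)=\tau_m ,$$
which is (10). ∎

**Lemma 6.4 (Logit parametrization).** *There are maps $\Phi_i:\mathbb R^N\to\mathcal S_i$, matrices $L_i$ of size $(J_i+1)\times N$, and a constant $\epsilon_1>0$ with the following properties.*

*(a) The $j$th logit coordinate of $\Phi_i(u)$ is a constant plus $(L_iu)_j-(L_iu)_{J_i+1}$. Adding a multiple of $\mathbf 1$ to $u$ leaves $\Phi_i(u)$ unchanged.*

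*(b) $\|L_i'\psi\|\asymp\|\psi\|$ for every contrast $\psi$.*

*(c) Under (3), $\Phi_1(u)$ and $\Phi_2(v)$ are the fits of a density $p(u,v)$, measurable in $(u,v)$, that satisfies Assumption A with $K=2$.*

*Proof.* Put $a=a_0J^{-s}$ for a small constant $a_0$. Let $\bar g_1=1$ and $\bar g_2=1+a\beta$. On mesh $i$, let $\bar w$ be the weights of $\bar g_i$, and put $q_j=(\delta+\bar w_j)/\{1+(J_i+1)\delta\}$. Define
$$G_i(y)=\sum_j\Big\{\frac{(\delta+\bar w_j)e^{y_j}}{\sum_lq_le^{y_l}}-\delta\Big\}\phi_j,\qquad D_iy=\sum_j(\delta+\bar w_j)(y_j-q'y)\phi_j .$$
The spline $G_i(y)$ integrates to one. Its $j$th logit coordinate is that of $\bar g_i$ plus $y_j-y_{J_i+1}$. For $\|y\|_\infty\le1$, Taylor's formula gives
$$\|G_i(y)-\bar g_i-D_iy\|_\infty\lesssim J\|y\|_\infty^2. \tag{12}$$

The map $D_i$ annihilates $\mathbf 1$. For a contrast $y$, the Euclidean and maximum norms of $y-(q'y)\mathbf 1$ are comparable to those of $y$, because $q$ is a probability vector with entries $O(1/J)$. Hence $D_i$ maps the contrasts bijectively onto the splines of integral zero, with
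$$\|D_iy\|_2\asymp\sqrt J\,\|y\|,\qquad\|D_iy\|_\infty\asymp J\|y\|_\infty .$$

Set
$$L_1=D_1^{-1}\Pi D_2,\qquad L_2=I,\qquad\Phi_i(u)=G_i(L_iu).$$
Part (a) is immediate. The matrix $L_1$ is bounded in the Euclidean norm, and on contrasts it has the bounded right inverse $D_2^{-1}D_1$. This proves (b).

For (c), Lemma 6.1(a) gives $\|L_1u\|_\infty\lesssim\|u\|_\infty$. By (12), the first two hypotheses of Proposition 6.3 hold when $\epsilon_1$ is small. For the third, put $y=u-v$. Since $\chi_l\in\mathcal S_1$ and $\beta\perp\mathcal S_1$, (12) gives
$$\int\{\Phi_1(u)-\Phi_2(v)\}\chi_l=\int(D_2y)\chi_l+O(\epsilon_1^2J^{-1-2s}).$$
Every partial sum of the weights of $D_2y$ is at most
$$\delta\|y\|_\Sigma+\|y\|_\infty+(1+N\delta)|q'y|\le2(\delta\|y\|_\Sigma+\|y\|_\infty)$$
in absolute value. By Lemma 6.1(b), $|\int(D_2y)\chi_l|\lesssim\|y\|_\Sigma$. Thus $\Delta(\Phi_1(u),\Phi_2(v))\lesssim\epsilon_1J^{-1-2s}$, which is at most $a^2/J$ for small $\epsilon_1$.

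Proposition 6.3 now supplies $p$, with
$$|p(x)-p(x')|\lesssim a\min\{1,n|x-x'|\}\le a_0|x-x'|^s .$$
The density and both fits equal $1+O(a_0)$. Choosing $a_0$ first, and then $\epsilon_1$, proves (c). ∎

**Lemma 6.5 (Transfer error).** *There is $c_2>0$ such that, for large $J$ and $M\le c_2J$, the vectors $\psi_m$ of Section 3.3.2 are contrasts with disjoint supports and $\|\psi_m\|^2\asymp J/M$. Let $p$ satisfy Assumption A. Let $w$ be the weights of $g_i$, and let $\tilde w$ be those of the $L^2$ projection $\tilde g$ of $g_{3-i}$ on $\mathcal S_i$. Then $\delta+\tilde w_j>0$ and*
$$\Big|\sum_j\psi_{m,j}\{\log(\delta+\tilde w_j)-\log(\delta+w_j)\}\Big|\lesssim J^{-1-2s}.$$

*Proof.* For small $c_2$, the integer $\ell\asymp J/M$ exceeds any required constant. No B-spline then meets the supports of two of the $H_m$. For large $J$, every B-spline that meets one of these supports lies inside $[0,1]$. Hence $\int H_m=0$ and $\sum_j\psi_{m,j}=in\int H_m=0$. Lemma 6.1(b) shows that $\|\psi_m\|^2\asymp\ell$ and that the sequence $\psi_{m,j}$ has total variation $O(1)$.

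Put $a=J^{-s}$ and $\nu=\tilde w-w$. Proposition 6.2 and Lemma 6.1(a) give $\|\nu\|_\infty\lesssim a/J$, so the logarithms are defined for large $J$. Since $\chi_l\in\mathcal S_i$,
$$\int(\tilde g-g_i)\chi_l=\int(g_{3-i}-g_i)\chi_l=O(a^2/J).$$
It follows that $\psi_m'\nu=O(a^2/J)$ and, by Lemma 6.1(b), that $\|\nu\|_\Sigma\lesssim a/J$.

Now expand
$$\log(\delta+\tilde w_j)-\log(\delta+w_j)=\frac{\nu_j}{\delta}-\frac{w_j\nu_j}{\delta(\delta+w_j)}+O(\nu_j^2).$$
Summed against $\psi_m$, the first and third terms contribute $O(a^2/J)$. For the second, the weights are $O(1/J)$ and adjacent interior weights differ by $O(a/J)$. The sequence $\psi_{m,j}w_j/(\delta+w_j)$ therefore has total variation $O(1/J+a)=O(a)$, where we use $s\le1$. It vanishes at both ends, so summation by parts bounds its contribution by $O(a\|\nu\|_\Sigma)=O(a^2/J)$. ∎

**Lemma 6.6 (Sample moments).** *Let $e_t=(e_{t,1},\dots,e_{t,C})\in\mathbb R^{CM}$ be i.i.d. and centered, with covariance at least $I$ and $Ee^{v'e_t}\le e^{K\|v\|^2}$ for all $v$. Let $u_t=\sum_{h\ge0}(V^h\otimes I_M)e_{t-h}$, where $\|V\|\le\kappa$, and define*
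$$Q_{cd}=\frac1{MT}\sum_{t=1}^Te_{t,c}'u_{t-1,d},\qquad\Gamma_{cd}=\frac1{MT}\sum_{t=1}^Tu_{t-1,c}'u_{t-1,d}.$$
*If $M\lesssim T$ and $T$ is large, then with probability at least $1-\alpha$,*
$$\Big\|\frac1T\sum_{t=1}^Te_tu_{t-1}'\Big\|\lesssim\sqrt{\frac MT},\qquad\Big\|\frac1T\sum_{t=0}^Tu_tu_t'\Big\|\lesssim1,\qquad\|Q\|\lesssim\frac1{\sqrt{MT}},\qquad\Gamma\succeq\frac12I.$$

*Proof.* Put $S_h=T^{-1}\sum_te_te_{t-h}'$. For $h\ge1$, split this sum according to the parity of $\lfloor t/h\rfloor$. Each part has independent centered summands, whose bilinear forms in unit vectors are uniformly sub-exponential. Bernstein's inequality (Vershynin, 2018, Section 2.8) bounds the probability that such a form of $S_h$ exceeds $x$ in absolute value by $4\exp(-c_3T\min\{x,x^2\})$, for a constant $c_3>0$.

A union bound over two $1/4$-nets, each of size at most $9^{CM}$, gives
$$E\|S_h\|\lesssim\sqrt{M/T}+M/T\lesssim\sqrt{M/T}.$$
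The same argument after centering gives $E\|S_0\|\lesssim1$. Summing the geometric series that defines $u_t$ proves the first two bounds in expectation.

The summands of $Q_{cd}$ are martingale differences, and $E(e_{t,c}'u_{t-1,d})^2\lesssim M$. Hence $E\|Q\|^2\lesssim(MT)^{-1}$. Markov's inequality now gives the first three bounds with probability at least $1-\alpha/2$.

Finally, substitute $u_{t-1}=e_{t-1}+(V\otimes I_M)u_{t-2}$ into $\Gamma$. The term quadratic in $u_{t-2}$ is positive semidefinite. The cross terms have the same form as $Q$. The term quadratic in $e_{t-1}$ has mean at least $I$, and its entries have variance $O(1/T)$. Chebyshev's inequality gives $\Gamma\succeq I/2$ with probability at least $1-\alpha/2$ for large $T$. ∎

## References

Aitchison, J. (1986). *The Statistical Analysis of Compositional Data*. Chapman and Hall.

Armstrong, T. B., Weidner, M., and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

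Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica*, 77, 1229–1279.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics*, 39, 2330–2355.

Chen, S., Shen, Z., and Wang, X. (2026). CoLaDAG: Compositional latent log-ratio DAG analysis of the gut microbiome under silver nanoparticle exposure. arXiv:2607.23233.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM Journal on Numerical Analysis*, 14, 616–619.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Matsuda, Y. and Haddad, M. F. C. (2026). Density-valued VAR models with latent factors. arXiv:2604.25087.

Moon, H. R. and Weidner, M. (2017). Dynamic linear panel regression models with interactive fixed effects. *Econometric Theory*, 33, 158–195.

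Nitsche, J. A. and Schatz, A. H. (1974). Interior estimates for Ritz–Galerkin methods. *Mathematics of Computation*, 28, 937–958.

Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Annals of Statistics*, 44, 183–218.

Tiao, G. C. and Wei, W. S. (1976). Effect of temporal aggregation on the dynamic relationship of two time series variables. *Biometrika*, 63, 513–523.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, C., Kokoszka, P., and Petersen, A. (2022). Wasserstein autoregressive models for density time series. *Journal of Time Series Analysis*, 43, 30–52.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
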